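# The Price of Sparse Interpolation in Value-Function Bounds for Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds on the value of a discounted partially observable Markov decision process (POMDP) are commonly obtained by interpolating on a grid of beliefs. The best interpolation requires a linear program. Hauskrecht's cheaper sawtooth rule uses only one grid point besides the extreme points of the belief simplex. We ask how much larger the grid must be, for the same accuracy at a given initial belief, when each interpolation may use only $k$ non-extreme points.

For $k=1$ the price can be exponential. We construct $n$-state problems, with two observations and discount factor $1-n^{-3}$, on which the two-point rule is exact at the initial belief with $n+1$ grid points. No sawtooth grid of $2^{n-1}$ points removes more than an $O(1/n)$ fraction of the error of the fully observable approximation.

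For $k\ge2$ the price is at most quasi-polynomial. With $m$ action-observation pairs, the best interpolation on $N$ points can always be matched on $3n(N+n)m^{2\log_k n}$ points. A second construction shows that this exponent is optimal up to a factor of $2+o(1)$. Both lower bounds are unconditional and hold for every choice of grid points.

## 1. Introduction

A planner that acts under uncertainty can rarely find an optimal strategy, so it needs some way of judging the strategy it has found. Simulation tells us what that strategy earns. To learn how much more could be earned, we need an upper bound that covers all strategies at once.

Take the maintenance of a machine whose wear can be judged only from noisy inspections. Suppose that the current schedule falls well short of the computed upper bound. The schedule may be poor, in which case more planning will pay. It is also possible that the schedule is optimal and the bound is loose. The usual response is to refine the bound by storing values at more beliefs, and it matters whether any affordable number of beliefs will be enough.

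The standard model for such problems is the *partially observable Markov decision process (POMDP)*. Its optimal value function is convex, so interpolation between stored upper bounds gives an upper bound everywhere (Lovejoy, 1991). The tightest interpolation is the solution of a linear program. Hauskrecht (2000, Section 4.5.7) proposed a fast substitute, now called the *sawtooth rule*, which combines a single stored belief with the extreme points of the simplex. The solvers HSVI2 (Smith & Simmons, 2005) and SARSOP (Kurniawati, Hsu, & Lee, 2008) adopted it, and Smith and Simmons report upper-bound updates about a hundred times faster as a result.

Less is known about what the rule gives up. Poupart, Kim and Kim (2011) compare it with the linear program experimentally. Analyses based on grid spacing or covering numbers give grid sizes that suffice for point-based methods (Smith & Simmons, 2005; Pineau, Gordon, & Thrun, 2006; Hsu, Lee, & Rong, 2007). Hardness results (Lusena, Goldsmith, & Mundhenk, 2001) apply to all methods alike. None of these says whether a moderately larger grid can make up for the cheaper rule.

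We answer this question for the sawtooth rule and for its extension to $k$ stored beliefs, measuring accuracy at a given initial belief. With one stored belief per interpolation, the grid may have to grow exponentially. With two, quasi-polynomial growth always suffices and is sometimes necessary.

## 2. Partially Observable Markov Decision Processes

We consider POMDPs with $n\ge2$ states, finite sets of actions $A$ and observations $\Theta$, a discount factor $0<\gamma<1$ and an initial belief $b_0$. The column vector $\rho_a$ holds the expected one-step rewards of action $a$, and $M_{a,o}(s,s')=P(s',o\mid s,a)$.

An action may end the process, in which case all its matrices are zero. This abbreviates a move to an observable absorbing state without rewards, which we do not count in $n$. The *branching factor* $m\le|A||\Theta|$ is the number of pairs $(a,o)$ with $M_{a,o}\ne0$. We assume $m\ge2$.

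### 2.1 Bellman Equations

Beliefs are row vectors and $\|\cdot\|$ is the $\ell_1$ norm. We extend every function on beliefs to nonnegative vectors by $V(\lambda b)=\lambda V(b)$ for $\lambda\ge0$. The exact update is then

$$(HV)(x)=\max_{a\in A}\Big\{x\rho_a+\gamma\sum_{o\in\Theta}V(xM_{a,o})\Big\}.$$

The mapping $H$ is an isotone contraction and preserves convexity. Its fixed point is the optimal value function $V^*$. A convex function extended in this way is subadditive.

### 2.2 Bounds without a Grid

Let $E$ be the set of extreme beliefs $e_s$. The *MDP approximation* is the linear function that agrees on $E$ with the values of the fully observable process. The *fast informed bound* (Hauskrecht, 2000) is $\max_a b\alpha_a$, where the vectors $\alpha_a$ are the unique solution of

$$\alpha_a(s)=\rho_a(s)+\gamma\sum_{o\in\Theta}\max_{a'\in A}e_sM_{a,o}\alpha_{a'}.\tag{1}$$

## 3. Sparse Interpolation

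A *grid* $G$ is a finite set of non-extreme beliefs. The extreme points are always available and are not counted in its size.

**Definition 1** *($k$-point interpolation). For values $\varphi:G\cup E\to\mathbb R$, let*

$$(I_k\varphi)(x)=\min\sum_{g\in G\cup E}\lambda_g\varphi(g),$$

*where the minimum is over all $\lambda\ge0$ such that $\sum_g\lambda_g g=x$ and $\lambda_g>0$ for at most $k$ points of $G$.*

For $k=1$ the objective is linear in the weight of the chosen grid point, so that weight can be taken to be zero or as large as possible. This is the sawtooth rule. For $k=n$ the restriction has no effect, because the unrestricted linear program has an optimal solution with at most $n$ nonzero weights. This is the *best interpolation*.

### 3.1 Fixed Points and Grid Size

The mapping $\varphi\mapsto HI_k\varphi$, restricted to $G\cup E$, is an isotone contraction. Let $\varphi_{G,k}$ be its fixed point and put $V_{G,k}=I_k\varphi_{G,k}$. Convexity of $V^*$ gives $V^*\le V_{G,k}$. Iterating the mapping from any values $\psi$ shows that

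$$\psi\ge HI_k\psi\ \text{ on }G\cup E\quad\Longrightarrow\quad V_{G,k}\le I_k\psi.\tag{2}$$

For a given grid, the best-interpolation fixed point can be written as a rectangular robust MDP with polytopic uncertainty. Such problems are now known to be solvable in polynomial time (Suilen & Pérez, 2026). Our concern is the size of the grid,

$$N_k(\epsilon)=\min\{|G|:V_{G,k}(b_0)\le V^*(b_0)+\epsilon\},$$

which is infinite if no grid qualifies.

### 3.2 Certificates

Solvers seldom compute the fixed point, and they often initialize the extreme points by another method. We therefore prove our lower bounds for a wider class of objects.

**Definition 2** *(Certificate). A $k$-certificate of size $|G|$ is a pair $(G,\varphi)$ with $\varphi\ge V^*$ on $E$ and $\varphi\ge HI_k\varphi$ on $G$. Its bound is $U=I_k\varphi$.*

Every fixed point is a certificate. Now consider a solver, such as HSVI2, that starts from valid upper bounds on $E$ and stores the results of one-step updates of its current $k$-point interpolation. It may also delete points. Let $G$ contain all non-extreme beliefs it ever updates, and let $\varphi$ be the smallest value ever stored at each point. Every interpolation used during the run is at least $I_k\varphi$, so $(G,\varphi)$ is a certificate at least as tight as the solver's final bound. A lower bound on certificate size thus bounds the number of updates, whatever heuristic selects them.

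## 4. The Price of Sparsity

We first show what can be achieved with $k\ge2$, and then give the two lower bounds. The longer proofs are in the Appendix.

### 4.1 Simulating the Best Interpolation

**Theorem 1** *Let $2\le k<n$ and $D=\lceil\log_k n\rceil$. For every POMDP, initial belief $b_0$ and grid $G$, there is a grid $G'$ such that*

$$V_{G',k}(b_0)\le V_{G,n}(b_0)\qquad\text{and}\qquad|G'|\le3n\,(|G|+n)\,m^{2D-2}.$$

Writing a belief as a mixture amounts to giving the agent a signal about the hidden state (Aumann & Maschler, 1995). The best interpolation sends one of $n$ signals in every step, whereas the $k$-point rule can choose among only $k$ grid points. We therefore spell out the signal one base-$k$ digit at a time, and select a new signal only once every $D$ steps. The larger grid records the actions and observations that occur in the meantime. The agent learns less and learns it later, so the bound does not get worse. Krale et al. (2025) also use delayed information, in their case to tighten the fast informed bound.

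The overhead does not depend on the rewards, the discount factor or the accuracy. In particular, every fixed POMDP satisfies $N_2(\epsilon)=O(N_n(\epsilon)+1)$ as $\epsilon\to0$.

### 4.2 Stopping Problems

Both lower bounds use problems of the following form.

**Definition 3** *(Stopping problem). A stopping problem has $m$ observations and an action* wait *with reward zero and matrices $F_o/m$, where each $F_o$ is stochastic. All other actions end the process. One of them,* quit*, pays $r\in[0,1)$ in every state. The rest are* bets*. No bet pays more than 1, and in every state some bet pays 1. A belief is* neutral *if no bet has positive expected reward at it.*

In a stopping problem $V^*=1$ on $E$, and the MDP approximation is identically 1. While the agent waits, the observations are independent and uniform.

**Lemma 1** *In a stopping problem:*

1. *Suppose that all points of $G$ are neutral, and that $b_0$ and all $gF_o$ with $g\in G$ are mixtures of at most $k$ points of $G$. Then $V_{G,k}(b_0)=V^*(b_0)=r$.*
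2. *If every $e_sF_o$ is neutral, the fast informed bound equals $V^*$ everywhere.*

**Proof** For the first claim, apply (2) with $\psi=r$ on $G$ and $\psi=1$ on $E$, and note that quitting earns $r$. For the second, (1) is solved by $\alpha_{\rm wait}\equiv\gamma r$ and $\alpha_a=\rho_a$ for the other actions. The resulting upper bound is attained by stopping at once. $\square$

Weight that an interpolation places on extreme points is valued at 1 or more. We say that this weight *leaks*. Given a $k$-certificate, fix an optimal interpolation of each belief $b$. Let $\lambda_b$ be its vector of weights on $G$, and let $\ell(b)=1-\|\lambda_b\|$ be its leak.

Let $\Lambda_o$ be the $G\times G$ matrix whose row $g$ is $\lambda_{gF_o}$. For a sequence of observations $w=o_1\cdots o_T$, put

$$F_w=F_{o_1}\cdots F_{o_T},\qquad\mu^b_w=\lambda_b\Lambda_{o_1}\cdots\Lambda_{o_T}.$$

Thus $\mu^b_w$ is the weight that is still on the grid after $w$.

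**Lemma 2** *For a $k$-certificate of a stopping problem, $\mu^b_w$ has at most $k^{T+1}$ nonzero entries, and $\sum_g\mu^b_w(g)\,g\le bF_w$ coordinatewise. For uniformly random $w\in\Theta^T$,*

$$U(b)\ge\gamma^T\big(1-\mathbb E\|\mu^b_w\|\big).$$

**Proof** Each $\lambda_x$ has at most $k$ nonzero entries and satisfies $\sum_g\lambda_x(g)g\le x$. This gives the first two claims by induction.

The action *quit* shows that $\varphi\ge0$, and hence $U\ge0$. The action *wait* gives

$$U(b)\ge\ell(b)+\gamma\sum_{g\in G}\lambda_b(g)\,\mathbb E_o\,U(gF_o).\tag{3}$$

This proves the last claim for $T=0$. For the inductive step, substitute the claim for $T$ into (3), and use $\ell(b)\ge\gamma^{T+1}\ell(b)$ and $\mu^b_{ow}=\sum_g\lambda_b(g)\mu^{gF_o}_w$. $\square$

### 4.3 A Lower Bound for $k$ Points

The grid in Theorem 1 remembers about $2\log_k n$ observations. We now construct a problem in which about $\log_k n$ of them must be remembered.

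Fix integers $k,j\ge1$ and $L\ge3$, and put $K=jL$ and $Q=2KLk^{L+1}$. Choose a matrix $C\in\mathbb F_2^{Q\times K}$ in which every set of $2K$ rows has a common kernel of at most $Q^2$ vectors. The Appendix shows that one exists. Split row $i$ into blocks $C_{i,1},\dots,C_{i,L}\in\mathbb F_2^j$.

The *parity problem* is the following stopping problem.

- A state $(t,i,y,c)$ consists of a layer $t\in\{0,\dots,L\}$, a row index $i\in\{1,\dots,Q\}$, a parity bit $y$ and a coin $c$.
- The initial belief is uniform on the states with $t=0$ and $y=0$.
- The observations are the vectors $o\in\mathbb F_2^j$. For $t<L$, the matrix $F_o$ moves $(t,i,y,c)$ to $(t+1,i,y+\langle C_{i,t+1},o\rangle,c')$, where $c'$ is a fresh fair coin. From layer $L$ the state is redrawn from $b_0$.
- There are two bets, one on each side of the coin. A bet pays 1 if it is right and $-1$ otherwise.

The problem has four actions, $m=2^j$ and $n=4(L+1)Q=8jL^2(L+1)k^{L+1}$.

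**Theorem 2** *For every $\gamma$ and $r$, the parity problem has $V^*(b_0)=r$ and $N_n(0)\le n/2$, and its fast informed bound is exact. Every $k$-certificate of size at most $m^L/n^2$ has*

$$U(b_0)\ge\gamma^L(1-2/L).$$

After observations $w$, the belief is spread over the coordinates of the codeword $Cw$. A grid point that covers many coordinates fits very few codewords. A grid point that covers few coordinates carries little weight, and at most $k^{L+1}$ points can be used.

Arguments of this type are familiar from lower bounds in the semigroup model of range searching (Chazelle, 1990). The property required of $C$ is list decodability from erasures (Guruswami, 2003).

For comparison, let $r=0$ and store all beliefs reachable in at most $L$ steps. There are fewer than $2m^L$ of them, and (2), with value $\gamma^{L+1-t}$ in layer $t$ and 1 on $E$, gives $V_{G,1}(b_0)\le\gamma^{L+1}$. On this problem, then, the $k$-point rule does little better than exhaustive expansion of the decision tree.

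**Corollary 1** *Let $k\ge2$, $j=\lceil L\log_2k\rceil$, $r=0$ and $\gamma=1-L^{-2}$. The parity problem has $m\le n$ and $N_n(0)\le n/2$. As $L\to\infty$, uniformly in $k$,*

$$n^{(1-o(1))\log_k n}\le N_k(1/2)\le N_k(0)\le n^{(2+o(1))\log_k n}.$$

**Proof** Here $k^L\le m<2k^L\le n$ and $\log_k n=L+O(\log L)$. Also $\gamma^L(1-2/L)\ge1-3/L$. Apply Theorems 2 and 1. $\square$

These results also determine when the overhead is polynomial in $n$ and $m$. By Theorem 1 it is polynomial if $k\ge n^\delta$ for a fixed $\delta>0$. It is not polynomial for any rule that uses $n^{o(1)}$ points. To see this, fix a large $L$ and let the parameter $k$ in Corollary 1 grow. Eventually $n\le k^{L+2}$, so the rule uses at most $k$ points and needs a grid larger than $m^L/n^2\ge n^{L/2-2}$.

### 4.4 A Lower Bound for the Sawtooth Rule

Theorem 1 has no analogue for $k=1$. The *ring problem* is a stopping problem with states $\mathbb Z_n$ and observations $\{0,1\}$. Let $u$ be the uniform belief, let $q_i=(u+e_i)/2$, and put $\theta=2^{-1/n}$.

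- The initial belief is $u$.
- Under $F_o$ the state moves from $s$ to $s+1$ with probability $\theta$. Otherwise it is redrawn, from $u$ if $o=0$ and from $q_0$ if $o=1$.
- There is one bet on each state. It pays 1 if it is right and $-8n$ otherwise.

**Theorem 3** *For every $\gamma$ and $r$, the ring problem has $V^*(b_0)=r$ and $N_2(0)\le n+1$, and its fast informed bound is exact. Let $N,\tau\ge1$ be integers and let $0<\eta<1$. Every 1-certificate of size at most $N$ satisfies, at every belief $b$,*

$$U(b)\ge(1-\eta)\,\gamma^{\,\tau+5n+2\log_2(N/\eta)}\left[1-\exp\left(-\frac{\tau\,(\eta/N)^{1/(n-1)}}{2048\,n}\right)\right].\tag{4}$$

The sawtooth rule follows a single grid point along each sequence of observations. In the ring problem the observations become binary digits of the belief, which is therefore usually far from every point of a small grid. The rule can drift that far from the true belief only by leaking weight.

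**Corollary 2** *Consider the ring problem with $r=0$.*

1. *If $\gamma=1-n^{-3}$, every 1-certificate of size at most $2^{n-1}$ has $U(b)\ge1-O(1/n)$ at all beliefs.*
2. *For fixed $n\ge2$ and $\gamma\to1$, we have $N_1(1/2)=\Theta\big((1-\gamma)^{-(n-1)}\big)$.*

By the first claim, a sawtooth solver of the kind described in Section 3.2 needs exponentially many updates to close any fixed fraction of its initial gap. By the second, no function of $n$, $m$ and $N_2(0)$ bounds $N_1(1/2)$, even for two states.

### 4.5 Control

The *lookahead controller* for $U$ selects an action that attains the maximum in $(HU)(b)$. In a maze experiment, Hauskrecht (2000, Section 4.5.9) found that sawtooth controllers did worse than the controller of the fast informed bound. Our examples show that this gap can be nearly the whole range of optimal values, however a small grid is chosen.

**Theorem 4** *Fix $0<r<1$. Take either a 1-certificate of size at most $2^{n-1}$ for the ring problem with $\gamma=1-n^{-3}$, or a $k$-certificate of size at most $m^L/n^2$ for the parity problem with $\gamma=1-L^{-2}$. If $n$, respectively $L$, is large enough in terms of $r$, its lookahead controller earns 0 from $b_0$. The lookahead controller of the fast informed bound earns the optimal value $r$.*

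**Proof** In the ring problem, (4) does not involve $r$, so $U\ge1-O(1/n)$ everywhere, as in Corollary 2.

In the parity problem, a belief supported on layer $t$ is interpolated from points in the same layer. Downward induction on $t$ in (3) gives $U(b)\ge\gamma^{L+1-t}\min\{1,U(b_0)\}$. By Theorem 2, $U\ge1-O(1/L)$ at every reachable belief.

In both cases the lookahead value of waiting exceeds $r$ at every reachable belief, and all these beliefs are neutral. The controller therefore waits forever. The fast informed bound equals $V^*$, so its controller is optimal. $\square$

### 4.6 Combination with the Fast Informed Bound

HSVI2 uses the fast informed bound only to initialize the extreme points. A solver could instead work with $U=\min\{I_k\varphi,W\}$, where $W$ is the whole fast informed bound. Small changes to our examples defeat this combination as well.

Suppose that $W\ge\omega$ at all beliefs, where $0\le\omega\le1$, and that $\varphi\ge V^*$ on $E$ and $\varphi\ge HU$ on $G$. Set $\lambda_b=0$ wherever $W$ attains the minimum. Then (3) holds with $\omega\ell(b)$ in place of $\ell(b)$. The lower bounds of Lemma 2 and Theorems 2 and 3 lose only the factor $\omega$.

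In the parity problem, keep the coin unchanged except at the reset. Equation (1) then gives $W\ge\gamma^2$. In the ring problem, change the reward for a wrong bet to $-3$, which gives $W\ge\gamma(1-4/n)$. Neither change affects the small exact grids or the proofs of the lower bounds.

### 4.7 Summary

Table 1 compares the rules.

| Rule | Points that always match the best interpolation on $N$ points | Points needed for error $1/2$ in an example with $N_n(0)\le n+1$ |
|---|---|---|
| Sawtooth ($k=1$) | no bound in terms of $N$, $n$, $m$ | more than $2^{n-1}$, with $m=2$ and large $n$ |
| $2\le k<n$ | $3n(N+n)\,m^{2\lceil\log_k n\rceil-2}$ | $m^{(1-o(1))\log_k n}$, with $m=n^{1-o(1)}$ and $\log_k n\to\infty$ |

Table 1: Grid sizes for upper bounds at a given initial belief. The examples are those of Corollaries 2 and 1.

## 5. Conclusions

### 5.1 Contributions

We compared interpolation rules by the smallest grid that each needs on the same problem. A larger grid cannot always make up for the sawtooth rule at reasonable cost, even when the optimal policy is trivial and the fast informed bound is exact. Allowing a second grid point reduces the worst-case price to quasi-polynomial. Reducing it to polynomial requires $n^{\Omega(1)}$ points in each interpolation.

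### 5.2 Challenges and Future Directions

A factor of two separates the exponents in Corollary 1, and we do not know which is correct. Theorem 1 concerns grid size and starts from a good grid for the best interpolation. It does not show that a search heuristic will find a good two-point grid, or that the resulting solver will be faster. Finally, our examples are worst cases. Experiments are needed to learn how much of the looseness of sawtooth bounds on standard benchmarks a second point would remove.

## Appendix A. Theorems and Proofs

### A.1 Simulating the Best Interpolation

**Proof of Theorem 1** Write $\varphi=\varphi_{G,n}$ and $U=V_{G,n}$. The function $U$ is convex, and hence so is $HU$. Since $HU=\varphi$ on $G\cup E$, subadditivity applied to an optimal interpolation gives

$$HU\le U.\tag{5}$$

*The new grid.* Words are sequences of the $m$ pairs $(a,o)$ with nonzero matrices, and $M_v$ is the product of the matrices along the word $v$. Let

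$$X=\{b_0\}\cup\{gM_w:\ g\in G\cup E,\ |w|=D\}.$$

Each $x\in X$ has an optimal interpolation with at most $n\le k^D$ nonzero terms. Index the terms by strings $i\in\{1,\dots,k\}^D$, padding with zeros. This gives vectors $x_i$, each a nonnegative multiple of a point of $G\cup E$. Since $U\le\varphi$ on $G\cup E$, they satisfy

$$x=\sum_ix_i,\qquad\sum_iU(x_i)\le U(x).\tag{6}$$

A *label* is a triple $z=(x,\pi,v)$. Here $x\in X$, $\pi$ is a string over $\{1,\dots,k\}$ with $1\le|\pi|\le D$, and $v$ is a word of length $|\pi|-1$. Write $i\succeq\pi$ if $\pi$ is a prefix of $i$. The vector and the cost of the label are

$$y(z)=\sum_{i\succeq\pi}x_iM_v,\qquad c(z)=\sum_{i\succeq\pi}U(x_iM_v).$$

If $y(z)=0$, then $c(z)=0$. Let $G'$ consist of the non-extreme beliefs of the form $y(z)/\|y(z)\|$.

*Its size.* For each $x$ and each length, at most $n$ prefixes give a nonzero vector. Labels with $|\pi|<D$ therefore contribute at most

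$$n|X|\sum_{h=0}^{D-2}m^h\le2nm^{D-2}\big(1+(|G|+n)m^D\big)$$

points. A label with $|\pi|=D$ gives a multiple of some $gM_v$ with $g\in G\cup E$, so these labels contribute at most $(|G|+n)m^{D-1}$ points. Since $n,m,D\ge2$, the total is at most $3n(|G|+n)m^{2D-2}$.

*Its values.* Let $B=\max_{a,s}|\rho_a(s)|/(1-\gamma)$. For $g\in G'\cup E$, let $\psi(g)$ be the minimum of $B$ and all ratios $c(z)/\|y(z)\|$ for which $y(z)$ is a positive multiple of $g$. For any $k$ labels,

$$(I_k\psi)\big(y(z_1)+\dots+y(z_k)\big)\le c(z_1)+\dots+c(z_k).\tag{7}$$

Apply this to the $k$ labels of $x$ with $|\pi|=1$. By (6),

$$(I_k\psi)(x)\le U(x)\qquad\text{for all }x\in X.\tag{8}$$

We claim that every label $z=(x,\pi,v)$ and every pair $(a,o)$ satisfy

$$(I_k\psi)\big(y(z)M_{a,o}\big)\le\sum_{i\succeq\pi}U(x_iM_vM_{a,o}).\tag{9}$$

This is trivial if $M_{a,o}=0$. If $|\pi|<D$, apply (7) to the $k$ labels obtained by appending one digit to $\pi$ and appending $(a,o)$ to $v$. If $|\pi|=D$, the sum has one term, whose argument is a nonnegative multiple of a member of $X$. Then (8) applies.

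From (9) and (5),

$$
\begin{aligned}
(HI_k\psi)(y(z))&\le\max_a\sum_{i\succeq\pi}\Big[x_iM_v\rho_a+\gamma\sum_oU(x_iM_vM_{a,o})\Big]\\
&\le\sum_{i\succeq\pi}(HU)(x_iM_v)\le c(z).
\end{aligned}
$$

Moreover, $\psi\le B$ implies $HI_k\psi\le B$ at every belief. Hence $HI_k\psi\le\psi$ on $G'\cup E$. By (2) and (8), $V_{G',k}(b_0)\le(I_k\psi)(b_0)\le U(b_0)$. $\square$

### A.2 The Parity Problem

**Proof of Theorem 2** *The matrix exists.* Choose $C$ uniformly at random and put $h=\lceil2\log_2Q\rceil$. A fixed set of $2K$ rows annihilates $h$ fixed linearly independent vectors with probability $2^{-2Kh}$. There are fewer than $Q^{2K}2^{Kh}\le2^{2Kh}$ choices of rows and vectors. For some $C$, therefore, every such kernel has dimension at most $h-1$, and hence at most $Q^2$ elements.

*Exact bounds.* For each $(t,i,y)$, take the uniform belief on the two states $(t,i,y,c)$. These $n/2$ beliefs are neutral. The initial belief and all $e_sF_o$ are mixtures of them. Both parts of Lemma 1 apply, the first with $k=n$.

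*Lower bound.* Identify $w\in\Theta^L$ with a vector in $\mathbb F_2^K$. The belief $b_0F_w$ is uniform on

$$S_w=\{(L,i,(Cw)_i,c):\ 1\le i\le Q,\ c\in\mathbb F_2\}.$$

Write $\mu_w=\mu_w^{b_0}$. By Lemma 2, every $g$ with $\mu_w(g)>0$ is supported in $S_w$.

Call a grid point *wide* if its support contains at least $2K$ different row indices. If a wide point is supported in both $S_w$ and $S_{w'}$, then $w-w'$ lies in the kernel of those rows. A wide point therefore has positive weight for at most $Q^2$ words. The probability that $\mu_w$ puts weight on some wide point is at most

$$|G|Q^2/m^L\le Q^2/n^2\le1/L.$$

For every other $w$, the vector $\sum_g\mu_w(g)g$ involves at most $2Kk^{L+1}$ row indices. It is dominated by $b_0F_w$, which gives each index weight $1/Q$. Thus $\|\mu_w\|\le2Kk^{L+1}/Q=1/L$.

Since $\|\mu_w\|\le1$ always, $\mathbb E\|\mu_w\|\le2/L$. Lemma 2 completes the proof. $\square$

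There is also an explicit version with about half the exponent, based on the polynomial designs of Nisan and Wigderson (1994). Take a prime power $q$ between $L^2k^{L+1}$ and twice that number. The states are $(x,y,c)\in\mathbb F_q^2\times\mathbb F_2$, initially uniform subject to $y=0$. Observation $o\in\mathbb F_q$ replaces $y$ by $xy+o$ and refreshes the coin.

After $L$ steps, $y$ is the polynomial in $x$ with coefficients $w$. A grid point that involves at least $L$ values of $x$ fits at most one word. The same argument gives $U(b_0)\ge\gamma^L(1-2/L)$ whenever $|G|\le q^L/L$.

### A.3 The Ring Problem

**Proof of Theorem 3** Put $p=1-\theta$ and $d=n-1$, so that $1/(2n)\le p\le1/n$. Let $R$ be the rotation $e_sR=e_{s+1}$. Every belief $b$ satisfies

$$bF_o-u=\theta(b-u)R+\frac{po}{2}(e_0-u).\tag{10}$$

*Exact bounds.* A belief whose entries are at most $1-1/(8n)$ is neutral. The entries of $u$ and $q_i$ are at most $3/4$, and those of $e_sF_o$ are at most $1-p/4$. All these beliefs are therefore neutral.

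The grid $\{u,q_0,\dots,q_{n-1}\}$ is closed under $R$, and $gF_o$ is a mixture of $gR$ with either $u$ or $q_0$. Both parts of Lemma 1 apply, the first with $k=2$.

*The belief is usually far from the grid.* Fix a 1-certificate of size at most $N$. If $G$ is empty then $U\ge1$, so assume it is not. Let $J$ be the least integer with $2^J\ge16(N/\eta)^{1/d}$, and put $\delta=2^{-J}/16$. Then

$$\delta\ge(\eta/N)^{1/d}/512,\qquad nJ\le5n+2\log_2(N/\eta).\tag{11}$$

Let $x_t=bF_{o_1}\cdots F_{o_t}$, with $x_0=b$. We claim that for every $g\in G$ and $t\ge nJ$,

$$P(\|x_t-g\|\le\delta)\le\eta/N.\tag{12}$$

Condition on $o_1,\dots,o_{t-nJ}$. By (10) and $\theta^n=1/2$, the belief $x_t$ is a fixed vector plus $\sum_{i=0}^{n-1}y_i(e_i-u)$, where

$$y_i=\frac p2\,\theta^i\sum_{l=0}^{J-1}2^{-l}o_{t-i-nl}.$$

The $y_i$ are independent. Each is uniform on $2^J$ values that are at least $\sigma=2^{-J}/(4n)$ apart.

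Let $z=x_t-g$. If $\|z\|\le\delta$ and $h$ minimizes $|z_h|$, then

$$\sum_{i\ne h}|z_i-z_h|\le2\delta\le d\sigma.\tag{13}$$

Now fix $h$ and $y_h$. Each difference $z_i-z_h$ equals $y_i$ plus a constant. Its sign and the integer $\lfloor|z_i-z_h|/\sigma\rfloor$ therefore determine $y_i$. Under (13), these $d$ nonnegative integers sum to at most $d$. Hence at most $2^d\binom{2d}{d}\le8^d$ of the $2^{Jd}$ choices of $(y_i)_{i\ne h}$ satisfy (13).

A union bound over the $n\le2^d$ choices of $h$ gives probability at most $(16\cdot2^{-J})^d\le\eta/N$. This proves (12).

Put $T=nJ+\tau$. Let $Z$ count the times $nJ<t\le T$ at which $x_t$ is farther than $\delta$ from every grid point. By (12), $\mathbb EZ\ge(1-\eta)\tau$.

*Distance forces leakage.* Let $g_0$ be the grid point used to interpolate $b$, and put $\ell_0=\ell(b)$. For $t\ge1$, let $g_t$ be the grid point used to interpolate $g_{t-1}F_{o_t}$, and put $\ell_t=\ell(g_{t-1}F_{o_t})$. When the leak is 1, choose the grid point arbitrarily. Since $k=1$,

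$$\|\mu_w^b\|=\prod_{t=0}^T(1-\ell_t)\le\exp\Big(-\sum_{t=0}^T\ell_t\Big).$$

If beliefs $x$ and $g$ satisfy $x\ge(1-\ell)g$, then $\|x-g\|\le2\ell$. By (10), each $F_o$ multiplies distances between beliefs by $\theta$. The distances $\Delta_t=\|x_t-g_t\|$ thus satisfy $\Delta_0\le2\ell_0$ and $\Delta_t\le\theta\Delta_{t-1}+2\ell_t$. Summing gives

$$\delta Z\le\sum_{t=0}^T\Delta_t\le\frac2p\sum_{t=0}^T\ell_t\le4n\sum_{t=0}^T\ell_t.$$

Since $0\le Z\le\tau$, concavity yields

$$1-\|\mu_w^b\|\ge1-e^{-\delta Z/(4n)}\ge\frac Z\tau\big(1-e^{-\delta\tau/(4n)}\big).$$

Taking expectations and applying Lemma 2 and (11) proves (4). $\square$

The irrational value of $\theta$ is only a convenience. For given $N$ and $\eta$, take any rational $\theta>0$ for which $\beta=\theta^n$ lies in $[2^{-1-1/J},1/2]$. Distinct binary strings give sums $\sum_{l<J}\beta^lo_l$ that differ by at least $\beta^{J-1}$. The proof then goes through with $\sigma$ and $\delta$ halved, and (4) holds with 4096 in place of 2048.

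**Proof of Corollary 2** For the first claim, take $N=2^{n-1}$, $\eta=1/n$ and $\tau=n^2$. Then $(\eta/N)^{1/d}\ge1/4$, and the exponent of $\gamma$ in (4) is $O(n^2)$. Each of the three factors is $1-O(1/n)$.

For the lower bound in the second claim, take

$$\eta=\frac1{10},\qquad\tau=\Big\lfloor\frac1{10(1-\gamma)}\Big\rfloor,\qquad N=\Big\lfloor\eta\Big(\frac{\tau}{8192\,n}\Big)^d\Big\rfloor.$$

As $\gamma\to1$, the right side of (4) is at least $0.81(1-e^{-4})-o(1)$, which exceeds $1/2$.

The matching upper bound is a standard spacing argument. Use the $\binom{M+d}{d}$ beliefs whose entries are multiples of $1/M$. For any belief $b$, the integers $\lfloor(M+d)b(s)\rfloor$ sum to at least $M$. Hence $b\ge(1-\kappa)g$ for one of these beliefs $g$, where $\kappa=d/(M+d)$.

Every policy in the ring problem has values in $[-8n,1]$. Evaluating an optimal policy for $g$ at $b$ gives $V^*(b)\ge(1-\kappa)V^*(g)-8n\kappa$, while $(I_1V^*)(b)\le(1-\kappa)V^*(g)+\kappa$. Thus $I_1V^*\le V^*+9n\kappa$. By contraction, $V_{G,1}\le V^*+9n\kappa/(1-\gamma)$. For fixed $n$, taking $M=O(1/(1-\gamma))$ makes the error at most $1/2$. $\square$
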